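# Thermodynamics of locked patterns: reversible work extraction with finite memory is all or nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern on a tape stores free energy. A device that cannot erase the pattern reversibly might still hope to withdraw part of this energy without dissipation. We consider classical finite-memory devices that rewrite a stationary ergodic pattern in place, at fixed stride and at the Landauer limit. We show that the supremum of their reversible work per symbol is either the entire free energy or zero. In the latter case we call the pattern *locked*. Among hidden Markov models with strictly positive transition matrices and at least two hidden states, almost every model is locked, and it is undecidable whether a given rational three-state model is. At large enough stride, every such model nevertheless yields any fixed fraction of its free energy short of the whole, with dissipation exponentially small in the number of memory states. For a perturbed coin read with weak noise, we prove this optimal up to a logarithm in the exponent.

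---

A predator need not finish its meal. Garner, Thompson, Vedral and Gu [1] liken the extraction of work from a pattern to a lion digesting an antelope, and their extractor leaves nothing behind: every symbol is reset to a default state. Here we let the extractor leave whatever it likes on the tape, and ask: how much of a pattern's free energy can be withdrawn without dissipating any of it?

Complete extraction is well understood. It is reversible when the device stores the pattern's causal state [1–3], and Boyd, Mandal and Crutchfield showed that such predictive memory is necessary [4]. A pattern with infinitely many causal states therefore cannot be erased reversibly by a finite device. Brittain, Jones and Ouldridge studied the shortfall of one-bit devices on hidden Markov inputs [5], while engines that act on long blocks can approach the full free energy [6]. For general transformations of patterns, Garner bounded the work by the change in entropy rate and left the tightness of this bound open [7]. In a related spirit, Ouldridge and Wolpert classified the languages that automata can recognize without entropy production [8].

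These results leave room for an intermediate answer. One might expect a device to harvest the short-range structure that it can track, and to pass the remainder through untouched. We show that there is no intermediate answer. Either nearly all of the free energy can be withdrawn reversibly, or none of it can, whatever the output, stride and memory size. We identify the property that separates these cases, and then bound the dissipation that the second case forces.

**The framework of partial extraction.** A *pattern* is a stationary ergodic process $X$ on an alphabet $\mathcal X$ of $d\ge2$ letters. We write $X^{a:b}$ for a block, $X^{\le t}$ for the past and $X^{>t}$ for the future. All configurations have equal energy. We measure entropy in nats and work in units of $k_BT$. A pattern with entropy rate $h_X$ then has free energy
$$F=\ln d-h_X$$
per symbol. Its *causal state* $S^t$ is the conditional law of the future given the past, so $S^t(z)$ is the probability that the word $z$ comes next.

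A *manipulator* has a stride $k$ and a memory $R$ with $N<\infty$ states. In each cycle it applies a fixed stochastic channel $K$,
$$U=(R^0,X^{1:k})\ \longmapsto\ V=(Y^{1:k},R^k),$$
where the output $Y^{1:k}\in\mathcal X^k$ overwrites the input. It operates in a steady state, which is part of its specification. This means that the joint law of $(X,Y,R)$ is invariant under shifts by $k$, and that $V$ has law $K(\cdot|U)$ given the whole input and all earlier outputs and memory states. We do not require the memory to be prescient.

Landauer's principle limits the work extracted per cycle to
$$W=H(V)-H(U),$$
and quasistatic protocols attain this limit [4]. The tape loses free energy $k(h_Y-h_X)$ per cycle, so the dissipation is
$$D=k(h_Y-h_X)-W\ge0 .$$
We call the manipulator *reversible* if $D=0$, and define
$$F_{\rm rev}=\sup\{W/k:\ \text{reversible manipulators with any }k\text{ and }N\}.$$
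The pattern is *locked* if $F_{\rm rev}=0<F$.

**All or nothing.** To gain work, a device must spread some inputs over several outputs. Since the tape has no spare room, other inputs must be merged or be absent. A merger dissipates unless the merged inputs carry the same information about the rest of the tape.

Accordingly, call distinct words $u,v$ of equal length *synonyms* in a causal state $s$, with ratio $c\ge0$, if
$$s(uz)=c\,s(vz)\quad\text{for every word }z\text{, including the empty word.}\tag{1}$$
The case $c=0$ describes a forbidden word. A memory state $r$ of positive probability *certifies* $(u,v,c)$ if Eq. (1) holds for $S^0$ almost surely on the event $R^0=r$.

> *Result 1)* Every pattern has $F_{\rm rev}=F$ or $F_{\rm rev}=0$. The first case holds if some state of some manipulator certifies a pair of synonyms. Otherwise, every reversible manipulator has $W=0$.

The proofs are in the *Technical Appendix*. A single pair of synonyms, however rare, can be merged wherever it occurs in a long block. This frees almost all configurations of the block, and the likely inputs can be spread over them. Without such a pair, a reversible device cannot merge any inputs, and a counting argument shows that it has no room to add entropy.

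**Most hidden Markov patterns are locked.** A *positive model* is a finite hidden Markov model whose labelled transition matrices $T^x$ have strictly positive entries. Call distinct words $u,v$ of equal length *universal synonyms* if, for some constant $c$,
$$P(yuz)=c\,P(yvz)\quad\text{for all words }y,z.$$

> *Result 2)* The pattern of a positive model is locked exactly when it has no universal synonyms. If it is locked, every reversible manipulator that reads it or writes it has $W=0$. If it is not locked and $F>0$, a memoryless extractor and generator can cycle it at exactly the Carnot efficiency, with $W/k$ arbitrarily close to $F$.

The engine of Ref. [1] reaches the Carnot efficiency only for patterns of zero crypticity. References [4,7] avoid this restriction with generators that hold information about their future output. The cycle in Result 2 avoids it by never returning the tape to its default state. However, few patterns admit such a cycle.

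> *Result 3)* For each alphabet and each number $n\ge2$ of hidden states, Lebesgue-almost every positive model is locked. Given a positive model with three hidden states, rational entries and an arbitrary finite alphabet, it is undecidable whether it is locked.

**Dissipation from a locked pattern.** It remains to ask how closely a device can approach reversibility. Let the *noisy coin* be the perturbed coin of Ref. [1], which flips with probability $p$ at each step, with each reading independently inverted with probability $\epsilon$.

> *Result 4)* For each positive model and each $0<w<F$, there are $c>0$ and $k_0$ such that for all $k\ge k_0$ and $N\ge2$, some manipulator achieves
> $$W\ge wk,\qquad D\le e^{-cNk}.$$
> For the noisy coin with $p\ne\frac12$ and $0<\epsilon<\min(p,1-p)$, every manipulator with $W\ge wk$ obeys
> $$D\ge e^{-CN(k+\ln N)},$$
> where $C$ depends only on $p$, $\epsilon$ and $w$.

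For these coins the least dissipation is thus $e^{-\Theta(Nk)}$ whenever $N\ge2$ and $k\ge\max(k_0,\ln N)$.

The device that achieves the upper bound does not try to predict. Its memory is a counter that rises on atypical blocks and falls on typical ones. As in Hilbert's hotel, moving the atypical blocks up one level frees room at the bottom. Information is lost only at the top level, which is rarely reached.

**Simple Example.** For the noiseless perturbed coin with $0<p<\frac12$, the words $000$ and $010$ are universal synonyms. A memoryless device of stride three can randomize the middle symbol, gaining $\ln2-H(X^2|X^1X^3)>0$ reversibly. By Result 1, $F_{\rm rev}=F$.

Now add noise with $0<\epsilon<p$. The free energy changes by at most the binary entropy of $\epsilon$. However, the causal state now determines the entire past, so all synonyms disappear and $F_{\rm rev}$ drops to zero. The table compares three tasks for this pattern.

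| Task | Least dissipation per cycle |
|---|---|
| Extract any positive amount of work | Nonzero for every manipulator |
| Leave a uniformly random tape | At least $(2N)^{-C}$, at every stride |
| Extract a fixed fraction in $(0,1)$ of $F$ | $e^{-\Theta(Nk)}$, for $N\ge2$ and $k\ge\max(k_0,\ln N)$ |

Leaving a little free energy on the tape thus replaces a polynomial lower bound on the dissipation by exponential decay in the number of memory states.

**Discussion and outlook.** For a device of finite memory, the free energy of a pattern does not divide into a reversibly accessible part and a remainder. Access is decided by an algebraic coincidence among word probabilities. Positive Markov chains always have this coincidence, and generic hidden Markov models lack it.

The resource that controls the loss is the number of memory states. The counter's entropy stays bounded as its dissipation tends to zero, so the entropy of the memory cannot replace $N$ in Result 4.

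Our lower bound covers only the weakly noisy coin, and at fixed stride it leaves a factor of $\ln N$ in the exponent. Extending it to almost every positive model is open. It would also be interesting to know whether a finite quantum memory can extract work reversibly from a locked pattern.

## TECHNICAL APPENDIX

In Lemmas 1–4 and Theorem 5 we treat each block of $k$ symbols as one letter, so that the stride is one. These statements use only stationarity of the blocks.

**Lemma 1 (Finite memory is not oracular).** *Given $X^{\le0}$, the pair $(Y^{\le0},R^{\le0})$ is independent of $X^{>0}$.*

*Proof.* The state $R^n$ is produced from $R^0$ and $X^{1:n}$ by fresh noise. The chain rule and data processing therefore give
$$I(R^0;X^{>0}|X^{\le0})\ge I(R^0;X^{1:n}|X^{\le0})+I(R^n;X^{>n}|X^{\le n}).$$
The first and last terms are finite, and equal by stationarity. Hence the middle term vanishes for every $n$. Shifting in time, $R^{-m}$ is independent of $X^{>0}$ given $X^{\le0}$. The outputs and memory states between times $-m$ and $0$ are produced from $R^{-m}$ and $X^{\le0}$ by fresh noise, so they share this property. Now let $m\to\infty$. ∎

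The next identity is due to Boyd, Mandal and Crutchfield [4]. We include a proof for bi-infinite tapes.

**Lemma 2 (Dissipation is lost correlation).** *Let $Z=(Y^{\le0},X^{>1})$ be the rest of the tape. Then $D=I(U;Z|V)$. Thus $D=0$ exactly when any two values of $U$ that have positive probability, and can yield the same $V$, give the same conditional law of $Z$.*

*Proof.* Since $I(V;Z|U)=0$,
$$I(U;Z|V)=I(U;Z)-I(V;Z)=H(V|Z)-H(U|Z)-W.$$
Put $G(a,b)=H(Y^{-a+1:0}R^0X^{1:b})$ and $Z_{ab}=(Y^{-a+1:0},X^{2:b+1})$. By stationarity,
$$H(V|Z_{ab})-H(U|Z_{ab})=G(a+1,b)-G(a,b+1).$$
The left side is bounded, and tends to $H(V|Z)-H(U|Z)$ as $a,b\to\infty$. The average of the right side over $a+b=n-1$ is $[G(n,0)-G(0,n)]/n$, which tends to $h_Y-h_X$. This proves the identity.

Consequently, $D=0$ means that $P(Z|U=u)=P(Z|V=v)$ whenever $P(u,v)>0$. This is equivalent to the stated condition. ∎

**Lemma 3 (Many cycles).** *Write $U_j=(R^{j-1},X^j)$ and $V_j=(Y^j,R^j)$. Then:*

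1. *$I(U_j;\,Y,X^{>j},R^{>j}\,|\,V_j)=D$, where $Y$ is the whole output.*
2. *$I(R^0X^{1:n};\,Y^{\le0}X^{>n}\,|\,Y^{1:n}R^n)\le nD$. Hence $n$ cycles, regarded as one, dissipate at most $nD$.*
3. *If $D=0$, the conditional law of $X^{>0}$ given $(Y^{\le0},R^0)$ is almost surely $S^0$.*

*Proof.* The pair $(Y^{>j},R^{>j})$ is produced from $(R^j,X^{>j})$ by fresh noise, so part 1 follows from Lemma 2.

The quantity in part 2 is at most
$$\sum_{j=1}^n I(U_j;\,Y^{\le0}X^{>n}\,|\,Y^{1:n}R^nU_{j+1}\ldots U_n).$$
The conditioning in the $j$th term includes $V_j$, so part 1 bounds that term by $D$.

Shifting part 2 in time and using the chain rule gives
$$I(X^{-n+1:0};X^{>0}\,|\,Y^{\le0}R^0)\le nD.\tag{2}$$
If $D=0$, letting $n\to\infty$ shows that the law of $X^{>0}$ given $(Y^{\le0},R^0)$ is unchanged by further conditioning on $X^{\le0}$. By Lemma 1 it equals $S^0$. ∎

**Counting configurations.** The next lemma concerns information-lossless machines in the sense of Huffman [9]. The counting here and in Theorem 6 follows the idea of the Garden of Eden theorem [10].

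**Lemma 4 (Lossless machines preserve entropy).** *Discard memory states of zero probability. Suppose that from each state $r$ every input word has positive probability, and that distinct words of equal length never yield the same output word and final state. Then $h_Y=h_X$.*

*Proof.* The block $X^{1:n}$ is a function of $(R^0,Y^{1:n},R^n)$, so $h_X\le h_Y$. Let $\mu(r,x)$ count the pairs of output word and final state that are possible from $r$ on input $x$. By hypothesis,
$$d^{-n}\sum_{x\in\mathcal X^n}\mu(r,x)\le N.\tag{3}$$

Suppose that $h_Y>h_X$. Then $H(Y^{1:n}R^n|R^0X^{1:n})$ is unbounded, so $\mu(r_*,x_*)>N$ for some $r_*,x_*$. There are thus two runs from $r_*$ with the same input and final state, but different outputs.

By stationarity every memory transition lies on a cycle, so the communicating class of $r_*$ is closed. From any state in this class we can travel to $r_*$, read $x_*$, and pad the input to a common length $\ell$. Each state in the class therefore has a *special* word of length $\ell$ with two different outputs and a common final state. For every other word of length $\ell$, fix one run from that state.

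Follow these runs from $r_*$ along a uniformly random word of length $m\ell$. Given its predecessors, each segment is special with probability $d^{-\ell}$, and each special segment doubles the number of outputs. The left side of Eq. (3) is then at least $(1+d^{-\ell})^m$, which exceeds $N$ for large $m$. ∎

**Theorem 5 (Reversible work requires synonyms).** *If a reversible manipulator has $W\ne0$, one of its states certifies a pair of synonyms.*

*Proof.* Here $h_Y\ne h_X$, so the hypothesis of Lemma 4 fails at some state $r$.

If a word $u$ has probability zero given $r$, Lemma 1 gives $S^0(u)=0$ almost surely on $R^0=r$. Then $r$ certifies $(u,v,0)$ for any other word $v$ of the same length.

Otherwise, two distinct words $u,v$ of some length $n$ can yield the same output and final state from $r$. The $n$-cycle manipulator is reversible by Lemma 3. By Lemma 2, $(Y^{\le0},X^{>n})$ has the same law given $(r,u)$ as given $(r,v)$. With $c=P(r,u)/P(r,v)$, this says that
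$$P(uz\,|\,Y^{\le0},R^0)=c\,P(vz\,|\,Y^{\le0},R^0)$$
almost surely on $R^0=r$. Part 3 of Lemma 3 turns this into Eq. (1). ∎

**Theorem 6 (One pair of synonyms suffices).** *Suppose that some manipulator state certifies a pair of synonyms. Then there is an $N$ such that, for all large $k$, a reversible manipulator with $N$ states achieves*
$$W\ge k\ln d-H(X^{1:k})-\ln(2N).$$
*For universal synonyms we may take $N=1$.*

*Proof.* *An observer.* Ignore the output of the given manipulator. Add an input buffer and a clock with uniformly random phase, so that its memory becomes a stationary observer of stride one. One state of this observer still certifies the synonyms.

The transitions of positive probability divide the observer's states into closed communicating classes. Condition on the class of the certifying state. This event is shift invariant, so the conditioned input law is stationary and absolutely continuous with respect to the original. By ergodicity the two laws agree. On state–letter pairs of probability zero, redefine the transition rule so that it stays in the class. Let $N$ be the size of the class.

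Universal synonyms satisfy Eq. (1) almost surely, by martingale convergence. For them an observer with one state suffices.

*Propagating synonyms.* Suppose that $r'$ certifies $(u,v,c)$, and that the transition rule allows passage from $r$ to $r'$ on a word $g$. We claim that $r$ certifies $(gu,gv,c)$. Fix a past and suppose $R^0=r$. If $S^0(g)=0$, both sides of the required identity vanish. Otherwise, by Lemma 1, the observer reads $g$ and reaches $r'$ with positive conditional probability. The causal state is then $z\mapsto S^0(gz)/S^0(g)$, which must satisfy Eq. (1) for almost every such past. This proves the claim.

Every state $r$ therefore certifies some $(u_r,v_r,c_r)$. By appending a common suffix to each pair, we give all these words the same length $\ell$.

*Labels.* Given $r$ and $x\in\mathcal X^k$, cut $x$ into $m=\lfloor k/\ell\rfloor$ segments and a remainder, and set $r_0=r$. For $i=1,\ldots,m$, replace the $i$th segment by $v_{r_{i-1}}$ if it equals $u_{r_{i-1}}$. Then let $r_i$ be a fixed choice of state reachable from $r_{i-1}$ on the resulting segment. Call the final word $\phi_r(x)$.

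Applying the claim to each replacement gives a constant $c(r,x)$ such that
$$S^0(xz)=c(r,x)\,S^0(\phi_r(x)z)\quad\text{for all }z,\tag{4}$$
almost surely on $R^0=r$. Each segment of $\phi_r(x)$ avoids one word determined by its predecessors. The *label* $\lambda=(r,\phi_r(x))$ thus takes at most $Nd^k(1-d^{-\ell})^m$ values, which is at most $d^k/2$ for large $k$.

*The manipulator.* We can now choose disjoint sets $B_\lambda\subset\mathcal X^k$ of sizes $\lceil P(\lambda)d^k/2\rceil$. On input $(r,x)$, write a uniformly random element of $B_\lambda$. Independently, update the memory as the observer would on reading $x$. The observer's steady state supplies a steady state for this device.

Two inputs that can yield the same output have the same label. By Eq. (4) and Lemma 1, their joint laws with $Z$ are proportional. Lemma 2 gives $D=0$.

Finally, every output word has probability at most $2d^{-k}$, so $H(V)\ge k\ln d-\ln2$. Also $H(U)\le H(X^{1:k})+\ln N$. ∎

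**Positive models.** Let $\xi^t$ be the conditional distribution of the hidden state given $X^{\le t}$, written as a row vector. We call it the *belief*, and write $\nu$ for its law [11]. Then $S^t(g)=\xi^tT^g\mathbf 1$, where $T^g$ is the product of the matrices along $g$. If $\delta$ is the smallest matrix entry, all entries of $\xi T^x$ lie in $[\delta,1]$. Hence, for every belief $\xi$ and word $g$,
$$\delta P(g)\le\xi T^g\mathbf 1\le P(g)/\delta.\tag{5}$$

**Lemma 7 (Synonyms become universal).** *If Eq. (1) holds with positive probability in a positive model, then $gu$ and $gv$ are universal synonyms for some word $g$.*

*Proof.* The vectors $\xi$ with $\xi(T^u-cT^v)T^z\mathbf 1=0$ for all $z$ form a linear subspace $\Lambda$, and $\nu(\Lambda)>0$. By Lévy's zero–one law there are words $g_n$ of length $n$ with
$$P(\xi^0\notin\Lambda\,|\,X^{-n+1:0}=g_n)\to0.$$
Let $\Lambda_n=\{\xi:\xi T^{g_n}\in\Lambda\}$. On the conditioning event, $\xi^0$ is proportional to $\xi^{-n}T^{g_n}$. By Eq. (5), the displayed probability is thus at least $\delta[1-\nu(\Lambda_n)]$. Hence $\nu(\Lambda_n)\to1$.

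Choose points of the support of $\nu$ that form a basis of its span. Take relative neighbourhoods of these points, so small that any choice of one point from each is still a basis. Each neighbourhood has positive measure, so $\Lambda_n$ meets all of them for large $n$. Being a subspace, $\Lambda_n$ then contains the whole support.

Thus $S^0(g_nuz)=cS^0(g_nvz)$ almost surely. Integrating over the pasts that end in $y$ proves the claim. ∎

**Lemma 8 (Separated predictions).** *Let a hidden coin flip with probability $p\in(0,1)\setminus\{\frac12\}$, and then emit $x$ with probability $e_0(x)>0$ or $e_1(x)>0$ according to its side. Put $\lambda_x=e_0(x)/e_1(x)$ and $\theta=\max\{p/(1-p),(1-p)/p\}$. Suppose that the intervals $[\lambda_x/\theta,\lambda_x\theta]$ are disjoint. Then there are a letter $a$, constants $c,C>0$ and intervals $I_g$ such that, for every $n\ge1$:*

1. *The probability of $a$ after any history ending in $g$ lies in $I_g$. Distinct words of length $n$ have intervals at least $e^{-Cn}$ apart.*
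2. *Two histories with the same last $n$ letters give laws of the future within $Ce^{-cn}$ in total variation.*

*In particular, there are no universal synonyms. The noisy coin with $p\neq\frac12$ meets the hypothesis when $0<\epsilon<\min(p,1-p)$.*

*Proof.* Reading $x$ updates the probability of side $0$ by a Möbius map whose derivative is bounded away from zero on $[0,1]$. The new odds lie in $[\lambda_x/\theta,\lambda_x\theta]$. At the last position where two words differ, the beliefs are therefore a fixed distance apart. Each later letter shrinks this distance by at most a constant factor. Choose $a$ with $e_0(a)\ne e_1(a)$. Its probability is a nonconstant affine function of the belief, which proves part 1.

In terms of the log-odds $t$, the update is
$$t\mapsto\ln\lambda_x+\ln\frac{(1-p)e^t+p}{pe^t+1-p}.$$
This map has bounded range, and its derivative is at most $|1-2p|<1$ in magnitude. Part 2 follows.

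Universal synonyms would give equal probabilities for $a$ after $u$ and after $v$, contradicting part 1. For the noisy coin, $\lambda_0=1/\lambda_1=(1-\epsilon)/\epsilon$, and the stated range of $\epsilon$ gives $\lambda_0>\theta$. ∎

We next use the *mixed Post correspondence problem*. An instance consists of a finite set $\Sigma$ and two maps $g_1,g_2$ from $\Sigma$ to nonempty words. A solution is a word $i_1\ldots i_m$ together with distinct $\sigma,\sigma'\in\{1,2\}^m$ such that
$$g_{\sigma_1}(i_1)\cdots g_{\sigma_m}(i_m)=g_{\sigma'_1}(i_1)\cdots g_{\sigma'_m}(i_m).$$
The existence of a solution is undecidable [12]. We adapt the positional encoding of Ref. [12], adding letters that make the encoded strings observable.

**Theorem 9 (Encoding correspondence problems).** *From any instance one can compute a rational positive model with three hidden states that has universal synonyms exactly when the instance has a solution.*

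*Proof.* Write beliefs as $\xi=(a,b,1-a-b)$. For each letter we specify a positive affine probability $q(\xi)$ and an update $f(\xi)$ in the interior of the simplex, such that $qf$ is affine. Then $q(\xi)f(\xi)=\xi T^x$ defines a positive matrix. These matrices form a model provided that the probabilities $q$ sum to one.

Recode the words of the instance over the digits $\{1,2\}$, using a code of fixed length. For each $(i,\sigma)\in\Sigma\times\{1,2\}$ introduce a *tile* letter. Let $\alpha=g_\sigma(i)$, and let $\beta$ be a nonempty code for $i$ of fixed length over the same digits. In decimal notation, set
$$q=\frac1{4|\Sigma|},\qquad f(a,b)=\big(0.\alpha+10^{-|\alpha|}a,\ 0.\beta+10^{-|\beta|}b\big).$$
For $j=1,2,3$ introduce a *marker* letter with
$$q=\frac{1+\xi_j}{8},\qquad f(a,b)=\frac{(j,j)}{100}+\frac{(a,b)}{1000(1+\xi_j)}.$$
The requirements above hold, and every $f$ is injective. A tile prepends $\alpha$ and $\beta$ to the two decimal expansions. Marker $j$ makes both expansions begin with $0.0j$. The marker probabilities determine the belief.

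A solution, read backwards, gives two distinct tile words of equal length with the same update and the same constant probability. Their matrices are equal, so they are universal synonyms.

Conversely, suppose that there is no solution and that $u,v$ are universal synonyms. Prefix both with the same marker. The beliefs after these two words agree, since they predict the same marker probabilities. In each coordinate, the digits after the decimal point and before the first zero are those written by the tiles after the last marker. The digit following this zero names that marker.

As there is no solution, the two digit strings determine the tiles. Both words therefore end with the same marker and the same subsequent tiles. Cancel this suffix by injectivity, and repeat. We obtain $u=v$, a contradiction. ∎

**Bounds on the dissipation.**

**Theorem 10 (The counter).** *For a positive model and $0<w<F$, there are $c>0$ and $k_0$ such that all $k\ge k_0$ and $N\ge2$ admit a manipulator with $W\ge wk$ and $D\le e^{-cNk}$.*

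*Proof.* Choose $h_X<h'<\ln d-w$. Call $x\in\mathcal X^k$ *typical* if $P(x)\ge e^{-kh'}$, so that there are at most $e^{kh'}$ typical words.

We first show that for large $k$, given any past, the next block is atypical with probability at most $\rho=e^{-c'k}$, for some $c'>0$. Cut the block into pieces $x_i$ of fixed length $b$. By Eq. (5),
$$-\ln P(x)\le\sum_i\big[-\ln P(x_i)-\ln\delta\big]+O(b).$$
The summands are bounded. By Eq. (5) and the $L^1$ Shannon–McMillan theorem, each has conditional mean at most $bh_X+o(b)$, uniformly in the past. Fixing $b$ large and applying the Azuma–Hoeffding inequality gives the bound.

Assign to the typical words $x$ disjoint sets $B_x$ of atypical words, each of size at least $d^ke^{-kh'}-2$. The memory takes values $r\in\{0,\ldots,N-1\}$, and the device follows three rules:

- On an atypical block, leave the block unchanged and set $r'=\min(r+1,N-1)$.
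- On a typical block with $r>0$, leave the block unchanged and set $r'=r-1$.
- On a typical block $x$ with $r=0$, write a uniformly random element of $B_x$ and set $r'=0$.

Any $N-1$ consecutive typical blocks reset the counter. The counter is thus almost surely a function of the past, which defines the steady state.

Suppose that the counter is at least $j\ge1$ and was last zero $m$ cycles ago. At least $(m+j)/2$ of those $m$ blocks were atypical. For $\rho\le1/16$, therefore,
$$P(R\ge j)\le\sum_{m\ge j}2^m\rho^{(m+j)/2}\le2(2\rho)^j.$$

Now try to recover $U$ from $V=(y,r')$. If $y$ is typical, then $U=(r'+1,y)$. If $y$ is atypical and $r'=0$, then $U=(0,x)$ with $y\in B_x$. Otherwise $U=(r'-1,y)$, except that $(N-1,y)$ is also possible when $r'=N-1$. By Lemma 2,
$$D\le H(U|V)\le2(2\rho)^{N-1}\ln2 .$$
The third rule is used with probability at least $1-5\rho$, so
$$W=H(V|U)-H(U|V)\ge(1-5\rho)\ln(d^ke^{-kh'}-2)-\ln2.$$
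Both claims follow for large $k$, uniformly in $N\ge2$. ∎

For the converse we replace the counting of Lemma 4 by a dimension count that tolerates small errors.

**Theorem 11 (Unavoidable dissipation).** *For the noisy coin with $p\ne\frac12$ and $0<\epsilon<\min(p,1-p)$, every manipulator with $W\ge wk>0$ has $D\ge e^{-CN(k+\ln N)}$, where $C=C(p,\epsilon,w)$.*

*Proof.* Let $L$ be the least multiple of $k$ with $wL\ge\ln N+2$. Since $w\le\ln2$, we have $N\le e^L$. Regard $L/k$ cycles as one, and index time by blocks of length $L$. The variables $U,V$ and the channel $K$ now refer to this long cycle. Its dissipation is $D'\le LD$ by Lemma 3, and we may assume $D'\le1$.

We write $A\lesssim B$ for $A\le e^{O(L)}B$. All constants implied by $\lesssim$ and $O(\cdot)$ depend only on $p$ and $\epsilon$. We use $\|\cdot\|$ for the $L^2$ norm of a random variable, and $|\cdot|$ for the Euclidean norm of a function on a finite set.

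*Step 1: some input has two likely outputs.* The hidden coin shields the past from the future, so the block $X^1$ has entropy at most $Lh_X+\ln2$. Also $h_Y-h_X\ge w$. Hence
$$H(Y^1|U)\ge Lw-\ln2-\ln N\ge1.$$
By Fano's inequality, the best guess of $Y^1$ from $U$ fails with probability at least $0.3/L$. Choose the likeliest pair of an input and an output block that is not its best guess. The best guess for that input is at least as likely. Taking the likeliest final state in each case, we find a value $u$ of $U$, and values $v=(y,r)$ and $v'=(y',r')$ of $V$, with
$$y\ne y',\qquad 1\lesssim P(u,v),\qquad1\lesssim P(u,v').\tag{6}$$

*Step 2: the recent input can be decoded.* For $n\ge1$, define
$$\mathcal F_n=\sigma(Y^{\le0},X^{-n+1:0}),\qquad\mathcal G_n=\sigma(\mathcal F_n,X^1).$$
Let $\Omega=X^{-n+1:1}$ and $\mathcal H=\sigma(Y^{\le0},V)$. Let $\pi$ and $\pi'$ be the probabilities that the first symbol after block $1$ is $a$, given $\mathcal H$ and given $(\mathcal H,\Omega)$ respectively.

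Equation (2) and Pinsker's inequality give $\|\pi-\pi'\|^2\le(n+1)D'$. By Lemmas 1 and 8, $\pi'\in I_\Omega$, and the possible intervals are at least $e^{-O(nL)}$ apart. Choosing the interval nearest to $\pi$ thus recovers $\Omega$ with error probability at most $e^{O(nL)}D'$. Fano's inequality and Lemma 2 give
$$\eta^2:=I(U;\mathcal G_n|V)\le D'+H(\Omega|\mathcal H)\le e^{O(nL)}\sqrt{D'}.\tag{7}$$

For any values $\hat u,\hat v$ of $U,V$, Pinsker's inequality gives $\|P(\hat u|V,\mathcal G_n)-P(\hat u|V)\|\le\eta$. Multiply by the indicator of $V=\hat v$ and take the expectation given $\mathcal G_n$. This yields
$$\big\|P(\hat u,\hat v|\mathcal G_n)-P(\hat u|\hat v)P(\hat v|\mathcal G_n)\big\|\le\eta.\tag{8}$$

*Step 3: a gap between singular values.* For $f\in\mathbb R^N$, let $A_nf=\mathbb E[f(R^0)|\mathcal F_n]$. Then $\|A_nf\|\le\|A_{n+1}f\|\le|f|$.

Put $\gamma=e^{-C_1L}$, where $C_1$ is large compared with the implied constants below. Put $n_0=\lceil C_2N\rceil$, where $C_2$ is so large that the error in part 2 of Lemma 8 is at most $\gamma^{N+1}$ after $n_0$ blocks. Suppose, for a contradiction, that
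$$D'\le e^{-C_3NL},\tag{9}$$
where $C_3$ is so large that Eq. (7) gives $\eta\le\gamma^{N+1}$ for all $n\le n_0+N$.

The number of singular values of $A_{n_0+j}$ above $\gamma^j$ is nondecreasing in $j$ and lies between $0$ and $N$. It is therefore the same at $j$ and $j+1$ for some $0\le j\le N$. Fix $n=n_0+j$ and $\tau=\gamma^j$, and write $\mathcal G=\mathcal G_n$. There are subspaces $\mathcal P,\mathcal Q\subset\mathbb R^N$ of equal dimension such that
$$\|A_nf\|\ge\tau|f|\ \text{ on }\mathcal P,\qquad\|A_{n+1}f\|\le\gamma\tau|f|\ \text{ on }\mathcal Q^\perp.$$
Note that $\eta\le\gamma\tau$.

*Step 4: the inputs occupy every dimension.* Write a function of $U$ as $f=(f_x)$, with one component $f_x\in\mathbb R^N$ for each input block $x$. Suppose that every $f_x$ lies in $\mathcal P$. By Lemma 1,
$$\|\mathbb E[f(U)|\mathcal G]\|\ge\|\mathbb E[\mathbb 1_{X^1=x}f_x(R^0)|\mathcal F_n]\|=\|\mathbb E[S^0(x)f_x(R^0)|\mathcal F_n]\|.$$
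The variable $S^0(x)$ is within $\gamma\tau$ of $P(x|X^{-n+1:0})$, which is $\mathcal F_n$-measurable and at least $\epsilon^L$. The right side is thus at least $(\epsilon^L-\gamma)\tau|f_x|$. Taking the largest component,
$$\tau|f|\lesssim\|\mathbb E[f(U)|\mathcal G]\|.\tag{10}$$

Similarly, write a function of $V$ as $g=(g_y)$. Let $\Phi g=\mathbb E[g(V)|\mathcal G]$, and let $\Pi$ project each component orthogonally onto $\mathcal Q$. The field $\sigma(\mathcal G,Y^1)$ is the time shift of $\mathcal F_{n+1}$, so $\|\Phi g\|\le\sum_y\|A_{n+1}g_y\|$. In particular,
$$\|\Phi(g-\Pi g)\|\lesssim\gamma\tau|g|.\tag{11}$$

Let $\tilde f(\hat v)=\mathbb E[f(U)|V=\hat v]$, so that $|\tilde f|\lesssim|f|$. Summing Eq. (8) against $f$ gives $\|\mathbb E[f(U)|\mathcal G]-\Phi\tilde f\|\lesssim\gamma\tau|f|$. With Eqs. (10) and (11), this implies
$$\tau|f|\lesssim\|\Phi\Pi\tilde f\|+\gamma\tau|f|.$$
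For large $C_1$ the last term can be absorbed on the left. The linear map $f\mapsto\Pi\tilde f$ from $\mathcal P^{2^L}$ to $\mathcal Q^{2^L}$ is then injective. Because the dimensions agree, it is onto. Since $|\Pi\tilde f|\lesssim|f|$, we conclude that
$$\tau|g|\lesssim\|\Phi g\|\quad\text{for every }g\in\mathcal Q^{2^L}.\tag{12}$$

*Step 5: no room remains for two outputs.* With $u,v,v'$ from Step 1, take
$$g=\frac{\mathbb 1_v}{P(v)}-\frac{\mathbb 1_{v'}}{P(v')}.$$
By Eq. (6), $|g|\lesssim1$. We have $P(u,v|\mathcal G)=K(v|u)P(u|\mathcal G)$ exactly. Dividing Eq. (8) by $P(u,v)$ therefore gives
$$\left\|\frac{P(u|\mathcal G)}{P(u)}-\frac{P(v|\mathcal G)}{P(v)}\right\|\lesssim\gamma\tau.$$
The same holds for $v'$, so $\|\Phi g\|\lesssim\gamma\tau$. Equations (11) and (12) now give $|\Pi g|\lesssim\gamma$.

Since $y\ne y'$, the component $g_y$ equals $\mathbb 1_r/P(v)$. Hence
$$1\le\frac{P(r)}{P(v)}=\mathbb E[g_y(R^0)]\le\|A_{n+1}g_y\|\le|\Pi g|+\gamma\tau|g|\lesssim\gamma.$$
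This is false for large $C_1$, so Eq. (9) fails. Thus $D\ge e^{-C_3NL}/L$, and $L\le k+(\ln N+2)/w$ completes the proof. ∎

We can now assemble the main results.

**Result 1 (All or nothing).** *If some manipulator state certifies a pair of synonyms, then $F_{\rm rev}=F$. Otherwise every reversible manipulator has $W=0$.*

*Proof.* The identity device and the bound $h_Y\le\ln d$ give $0\le F_{\rm rev}\le F$. In the first case, Theorem 6 and $H(X^{1:k})/k\to h_X$ give $F_{\rm rev}=F$. The second case is Theorem 5. ∎

**Result 2 (Criterion for positive models).** *A positive model is locked exactly when it has no universal synonyms. If it is locked, reversible reading and writing both have $W=0$. If it is not locked and $F>0$, it admits memoryless Carnot cycles with $W/k\to F$.*

*Proof.* A pattern with $F=0$ is uniformly random and has universal synonyms. The criterion and the claim about reading therefore follow from Theorems 5 and 6 and Lemma 7.

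Suppose that a reversible manipulator writes a locked pattern. By part 1 of Lemma 3, its steady state read backwards is that of a manipulator with channel $P(U|V)$. This device is reversible, extracts $-W$, and reads the time-reversed pattern. That pattern also has a positive model and no universal synonyms. Hence $W=0$.

If there are universal synonyms, use the memoryless extractor of Theorem 6. Let the generator replace each block $y$ by a sample from $P(X^{1:k}|Y^{1:k}=y)$. By part 1 of Lemma 3, the input blocks are independent given $Y$ and have exactly these laws. The generator therefore restores the law of the pattern. Its Landauer cost is $H(Y^{1:k})-H(X^{1:k})=W$. Running the extractor at temperature $T_E$ and the generator at $T_G<T_E$ gives efficiency $1-T_G/T_E$. ∎

**Result 3 (Locking is generic and undecidable).** *Almost every positive model with $n\ge2$ hidden states is locked. Locking is undecidable for rational positive models with three hidden states.*

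*Proof.* The positive models form an open convex subset of an affine space, on which word probabilities are rational functions. Take a model as in Lemma 8, with distinct ratios $\lambda_x$ and with $p\neq\frac12$ close enough to $\frac12$. Split one hidden state into $n-1$ identical copies.

For this model, $P(ua)P(v)\ne P(va)P(u)$ for all distinct $u,v$ of equal length. Each corresponding equality thus holds only on a null set. Outside the countable union of these sets there are no universal synonyms, and Result 2 applies. Undecidability follows from Result 2 and Theorem 9. ∎

**Result 4 (Exponentially small dissipation).** *At work per symbol at least $w\in(0,F)$, positive models admit $D\le e^{-cNk}$ for $N\ge2$ and large $k$. The noisy coin with $p\ne\frac12$ and $0<\epsilon<\min(p,1-p)$ requires $D\ge e^{-CN(k+\ln N)}$.*

*Proof.* These are Theorems 10 and 11. ∎

**Example (Complete erasure of the noisy coin).** *For the coin of Theorem 11, every manipulator with uniformly random output has $D\ge(2N)^{-C'}$, where $C'=C'(p,\epsilon)$.*

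Power laws of this kind for prediction are discussed by Marzen and Crutchfield [13].

*Proof.* Here $h_Y=\ln2$ and $W\le k\ln2-H(X^{1:k}|R^0)$. By Lemma 1 and Pinsker's inequality,
$$D\ge I(X^{1:k};X^{\le0}|R^0)\ge2\,\mathbb E\big[(S^0(a)-P(X^1=a|R^0))^2\big].$$
Let $n$ be the least integer with $N(1-\epsilon)^n\le\frac12$. By Lemma 8, each of the $N$ predictions $P(X^1=a|R^0)$ is closer than $e^{-Cn}/2$ to at most one interval $I_g$ with $|g|=n$. Each such word has probability at most $(1-\epsilon)^n$. The prediction error is therefore at least $e^{-Cn}/2$ with probability at least $\frac12$. Thus $D\ge e^{-2Cn}/4$, and $n=O(\ln 2N)$ proves the claim. ∎
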